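# The privacy price of a region of priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most useful differentially private mechanism for a query depends on the prior of the user. Apart from counting queries, essentially no query has a mechanism that is optimal for all priors. ElSalamouny, Chatzikokolakis and Palamidessi found a region of priors with a common optimal mechanism, for the binary gain and under a condition on the query and the privacy level.

In this paper we treat all finite queries, gain functions and regions of full-support priors. We define the *diameter* $\Delta$ of a region and prove that, for any fixed gain function, one $(\epsilon+\Delta)$-private mechanism gives every prior in the region at least the utility of its own optimal $\epsilon$-private mechanism. If answers are taken at face value, no smaller level works for all gain functions, whatever the query and the region. For the binary gain, and priors that vary by a factor of at most $e^\delta$ between adjacent results, the worst case over queries has a sharp threshold even when users remap the answers. At level $\epsilon+2\delta$ the full utility is attainable, and below it no constant fraction is. For queries with tight-constraints mechanisms the threshold is $\epsilon+\delta$. Finally, for $u$ i.i.d. records whose value probabilities are bounded away from zero, an extra budget of $O(1/\sqrt u)$ replaces knowledge of their distribution, up to any fixed additive error in a bounded gain.

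## 1 Introduction

A curator who answers a query under differential privacy [2] has to choose how to randomise the answer. The choice matters to the users, who combine the reported answer with their side information in order to make a guess. Side information is modelled as a *prior*, and the quality of a guess by a *gain function*. For each prior there is a best $\epsilon$-private mechanism, but the curator would like to run a single mechanism for everybody.

Ghosh, Roughgarden and Sundararajan [3] showed that this costs nothing for a counting query and monotone losses. Brenner and Nissim [4] showed that this case is essentially the only one, and asked for a workable approximate notion. ElSalamouny, Chatzikokolakis and Palamidessi [1] proposed to restrict the users instead. They proved that their *tight-constraints mechanism*, when it exists, is optimal for the binary gain on the polytope of *$\epsilon$-regular* priors. They left open what happens for other gain functions and outside this polytope. Their result also leaves out the queries and privacy levels for which the mechanism does not exist.

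We study the general form of their problem. Suppose that the curator knows the gain function, but knows only that the prior lies in some region. How much more privacy budget is needed so that no user would prefer the $\epsilon$-private mechanism designed for her alone? We call this amount the *price* of the region. It turns out to be governed by one geometric quantity: the largest disagreement between two priors of the region about the odds of two adjacent results. The number of priors and the number of results play no role in the bound. In particular, priors that are concentrated on distant results can be served together cheaply, provided that they vary slowly.

Several other lines of work address the dependence on the user. The results of [1] were extended to general metrics in [5], and universal optimality for metric privacy is studied in [6]. Zhang [7] considers the local model with $K$ states when the gain function is also unknown, and shows that only a fraction $1/(2^{K-1}-1)$ of the value of information can be guaranteed. Instance-optimal estimators [8, 9] are compared with unbiased or locally minimax ones, for particular classes of problems. Our benchmark is the Bayes-optimal private mechanism, for an arbitrary gain function.

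Our basic construction joins two known ideas. The first is the distribution-weighted combination of predictors, with well-chosen weights, used in domain adaptation by Mansour, Mohri and Rostamizadeh [10]. The second is that a sample from a posterior is private when likelihood ratios are bounded [11, 12]. To our knowledge, the resulting theorem on optimal mechanisms and its converses are new.

**Contribution**

- We prove that an extra budget equal to the diameter suffices for every query, gain function, privacy level and region of full-support priors. For answers taken at face value and the worst gain function, this is the exact price (Theorem 1).
- In the same setting, with gains in $[0,1]$ and an additive error, we characterise the regions that are cheap at all privacy levels. Up to constant factors, they are those that lie close to a small ball (Theorem 2).
- For the binary gain, we bound the utility of the tight-constraints mechanism on slowly varying priors, whether or not they are regular (Theorem 3). We then prove that the levels $\epsilon+2\delta$ and $\epsilon+\delta$ are sharp worst-case thresholds, even with remaps and even for approximation within a constant factor (Theorem 4).
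- For i.i.d. records with value probabilities bounded below, gains in $[0,1]$ and a fixed additive error, we show that the price is $O(1/\sqrt u)$ (Theorem 5). If the gain ignores the order of the records, one mechanism is asymptotically optimal for all these priors with no extra budget (Corollary 2).

**Plan of the paper** Section 2 fixes the model and Section 3 introduces the geometry of priors. Section 4 determines the price of a region. Section 5 treats the binary gain, and Section 6 treats independent records. Section 7 concludes. The proofs that are not in the body are in the appendix.

## 2 Preliminaries

### 2.1 Differential privacy

Let $(\mathcal R,\sim)$ be a finite connected graph with at least one edge, and let $d$ be its distance. For oblivious mechanisms, $\mathcal R$ is the set of results of a query, and two results are adjacent if they arise from databases that differ in one record. For general mechanisms, $\mathcal R$ is the set of databases itself.

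Every such graph is the graph of a query. Indeed, take a walk $i_0,\dots,i_u$ that traverses all the edges, and map a database of $u$ bits containing $s$ ones to $i_s$.

**Definition 1 (smoothness and privacy).** *A vector $h\ge0$ indexed by $\mathcal R$ is* $\delta$-smooth *if $h_i\le e^\delta h_j$ whenever $i\sim j$. A* mechanism *is a stochastic matrix $X=(x_{io})$ with rows indexed by $\mathcal R$. It is* $\epsilon$-private *if all its columns are $\epsilon$-smooth.*

This is $\epsilon$-differential privacy [1, Lemma 1]. A $\delta$-smooth vector satisfies $h_i\le e^{\delta d(i,j)}h_j$, so it is either zero or positive everywhere. Nonnegative combinations, entrywise maxima and reciprocals preserve $\delta$-smoothness. Under entrywise products the parameters add. We also use the following fact:

$$F\text{ is }\delta\text{-smooth and }F\le\tfrac12\quad\Longrightarrow\quad 1-F\text{ is }\delta\text{-smooth}.\tag{1}$$

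It holds because, for $i\sim j$,

$$e^\delta(1-F_i)-(1-F_j)\ge e^\delta-1-(e^\delta-e^{-\delta})F_i\ge\cosh\delta-1\ge0 .$$

### 2.2 Utility model

A *gain function* is a map $g:\mathcal R\times\mathcal W\to\mathbb R$, where $\mathcal W$ is any finite set of guesses. If $X$ has outputs in $\mathcal W$, a user with prior $\pi$ who takes the answer at face value obtains

$$G(X,\pi)=\sum_{i,w}\pi_i\,x_{iw}\,g(i,w).$$

The user may also apply a *remap*, that is, a stochastic matrix $R$ from the outputs to $\mathcal W$. Her *utility* is $\mathcal U(X,\pi)=\max_R G(XR,\pi)$. We write $\mathrm{OPT}_\epsilon(\pi)$ for the largest utility of an $\epsilon$-private mechanism. Since remaps preserve privacy, this is also the largest value of $G(X,\pi)$ over $\epsilon$-private $X$. In particular, it is convex in $\pi$.

The *binary gain* has $\mathcal W=\mathcal R$, and equals $1$ if $w=i$ and $0$ otherwise. For this gain, $\mathcal U(X,\pi)=\sum_o\max_i\pi_ix_{io}$.

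**Definition 2 (serving a region).** *Given $g$, a mechanism $X$* serves *a set $\mathcal P$ of priors* at level $\epsilon$ within $\eta$ *if*

$$G(X,\pi)\ge\mathrm{OPT}_\epsilon(\pi)-\eta\qquad\text{for all }\pi\in\mathcal P.$$

*We omit "within $\eta$" when $\eta=0$.*

The mechanism may depend on $g$, $\epsilon$ and $\mathcal P$, but not on $\pi$. Since $\mathcal U\ge G$, the guarantee also holds for users who remap.

## 3 The diameter of a region

We compare two priors through the odds that they assign to adjacent results.

**Definition 3 (distance, diameter, ball).** *For priors $\pi,\pi'$ with full support, let*

$$\rho(\pi,\pi')=\max_{i\sim j}\ \left|\ln\frac{\pi_i}{\pi_j}-\ln\frac{\pi'_i}{\pi'_j}\right| .$$

*The* diameter *$\Delta(\mathcal P)$ of a nonempty set of such priors is the supremum of $\rho$ over its pairs. The* ball *of centre $\sigma$ and radius $\delta$ is $\mathcal B(\sigma,\delta)=\{\pi:\rho(\pi,\sigma)\le\delta\}$.*

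Thus $\rho(\pi,\pi')$ is the least $\delta$ for which $\pi/\pi'$ is $\delta$-smooth, and $\rho$ is a metric. A ball of radius $\delta$ has diameter exactly $2\delta$, as the two priors proportional to $\sigma_je^{\pm\delta d(i,j)}$, for a fixed $i$, show.

*Example 1.* The ball of radius $\delta$ around the uniform prior consists of the $\delta$-smooth priors. These describe users who cannot discriminate sharply between adjacent results, which is the motivating case of [1]. Every $\epsilon$-regular prior is $\epsilon$-smooth [1, Proposition 2], but the converse fails.

*Example 2.* Suppose that all users start from $\sigma$, and that each then sees an output of some $\delta$-private mechanism. Their posteriors lie in $\mathcal B(\sigma,\delta)$, and by (1) every point of the ball arises in this way (compare [13]).

## 4 The price of a region

### 4.1 Exact optimality

The following theorem is our main result.

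**Theorem 1 (price equals diameter).** *Let $\mathcal P$ be a nonempty set of full-support priors, and let $\epsilon,\epsilon'\ge0$. The following are equivalent.*

1. *For every gain function, some $\epsilon'$-private mechanism serves $\mathcal P$ at level $\epsilon$.*
2. *$\epsilon'\ge\epsilon+\Delta(\mathcal P)$.*

*Proof.* Assume the second condition, and write $\Delta=\Delta(\mathcal P)$. Take finitely many priors $\pi^\theta\in\mathcal P$, and $\epsilon$-private mechanisms $M^\theta$ with $G(M^\theta,\pi^\theta)=\mathrm{OPT}_\epsilon(\pi^\theta)$. For a distribution $\nu$ on the indices $\theta$, put

$$H=\sum_\theta\nu_\theta\pi^\theta,\qquad s_{i\theta}=\frac{\nu_\theta\pi^\theta_i}{H_i},\qquad x^\nu_{iw}=\sum_\theta s_{i\theta}\,m^\theta_{iw}.$$

The mechanism $X^\nu$ draws a user from the posterior given the true result, and runs the optimal mechanism of that user.

The vector $H/\pi^\theta=\sum_{\theta'}\nu_{\theta'}\pi^{\theta'}/\pi^\theta$ is $\Delta$-smooth. Hence so is $s_{\cdot\theta}$, and $X^\nu$ is $(\epsilon+\Delta)$-private. Moreover

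$$\sum_\theta\nu_\theta G(X^\nu,\pi^\theta)=G(X^\nu,H)=\sum_{\theta,i,w}\nu_\theta\pi^\theta_i m^\theta_{iw}\,g(i,w)=\sum_\theta\nu_\theta\,\mathrm{OPT}_\epsilon(\pi^\theta).$$

Let $X$ range over the polytope of $\epsilon'$-private mechanisms with outputs in $\mathcal W$. We have shown that

$$\min_\nu\max_X\sum_\theta\nu_\theta\big(G(X,\pi^\theta)-\mathrm{OPT}_\epsilon(\pi^\theta)\big)\ge0 .$$

The expression is affine in each of $\nu$ and $X$. By the minimax theorem, one $X$ serves all the $\pi^\theta$. The mechanisms that serve a given prior form a closed subset of the polytope, so by compactness one $X$ serves all of $\mathcal P$.

Conversely, let $\epsilon'<\epsilon+\Delta(\mathcal P)$. Then there are $\pi,\pi'\in\mathcal P$ and $i\sim j$ with $e^\epsilon\pi_i/\pi'_i>e^{\epsilon'}\pi_j/\pi'_j$. For a small $t>0$, the prior $H=t\pi+(1-t)\pi'$ satisfies

$$e^\epsilon\pi_i/H_i>e^{\epsilon'}\pi_j/H_j.\tag{2}$$

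Take two guesses $a$ and $\bot$. Let $g(i,a)=1/H_i$ and $g(j,a)=-e^{\epsilon'}/H_j$, and let $g$ be zero elsewhere. Every $\epsilon'$-private $X$ has

$$tG(X,\pi)+(1-t)G(X,\pi')=x_{ia}-e^{\epsilon'}x_{ja}\le0 .$$

Always reporting $\bot$ shows that $\mathrm{OPT}_\epsilon(\pi')\ge0$. Now consider the mechanism that reports $a$ with probability $e^\epsilon/(1+e^\epsilon)$ at $i$, and with probability $1/(1+e^\epsilon)$ elsewhere. It is $\epsilon$-private, and by (2) it shows that $\mathrm{OPT}_\epsilon(\pi)>0$. So $X$ cannot serve both priors. □

An increasing affine change of $g$ does not affect the argument, so the theorem also holds with gains restricted to $[0,1]$.

Although a ball may have exponentially many extreme points, a mechanism that serves it can be found without listing them.

**Proposition 1 (construction).** *Let $E$ be the set of edges. For any $g$, an $(\epsilon+2\delta)$-private mechanism that serves $\mathcal B(\sigma,\delta)$ at level $\epsilon$ can be obtained from a linear program with $O(|E|\,|\mathcal W|)$ variables and constraints.*

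### 4.2 Approximate optimality

If a small loss of utility is tolerated, the behaviour of a prior on unlikely results should not matter. We say that $\mathcal P$ is *$\eta$-close* to a ball if each of its priors is within total variation distance $\eta$ of some prior in that ball. The next theorem shows that such regions are essentially the only ones that can be served cheaply for all gains and levels.

**Theorem 2 (shape of the regions).** *Let $\mathcal P$ be any nonempty set of priors, let $\delta,\eta\ge0$, and consider gain functions with values in $[0,1]$.*

*(a) If $\mathcal P$ is $\eta$-close to a ball of radius $\delta$, then for every $g$ and $\epsilon\ge0$ some $(\epsilon+2\delta)$-private mechanism serves $\mathcal P$ at level $\epsilon$ within $2\eta$.*

*(b) If for every $g$ and $\epsilon\ge0$ some $(\epsilon+\delta)$-private mechanism serves $\mathcal P$ at level $\epsilon$ within $\eta$, then for every $\eta'>2\eta$ the set $\mathcal P$ is $\eta'$-close to a ball of radius $\delta$.*

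Part (b) uses its hypothesis only for $\epsilon=0$. The difficulty is to find one centre that suits all the priors, and we obtain it by a topological argument.

### 4.3 Keeping the privacy level

A curator who cannot raise $\epsilon$ may pay in utility instead. The exchange rate depends on the growth of the graph, which we measure by

$$N_\beta=\max_i\sum_je^{-\beta d(i,j)} .$$

This is the largest row sum of the privacy-constraints matrix of [1] at level $\beta$.

**Lemma 1 (lowering the level).** *Let $0\le\beta<\epsilon$ and $\Delta\ge0$, and put*

$$B=N_\beta^{\,\Delta/(\epsilon+\Delta-\beta)},\qquad c=\frac{e^\epsilon-1}{e^\epsilon B-1}.$$

*For every $(\epsilon+\Delta)$-private $X$ there is an $\epsilon$-private $X'$ with $X'\ge cX$ entrywise.*

The proof replaces each column by a smooth envelope, a device used for other purposes in [14, 15]. Combining the lemma with Theorem 1 gives the following.

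**Corollary 1.** *Let $g\ge0$, let $\mathcal P$ have finite diameter $\Delta$, and let $c$ be as in Lemma 1. Some $\epsilon$-private mechanism $X$ has $G(X,\pi)\ge c\,\mathrm{OPT}_\epsilon(\pi)$ for all $\pi\in\mathcal P$.*

*Example 3.* Consider the sum of records with values in $\{0,\dots,v\}$, which is the case-study of [1]. Here $N_{\epsilon/2}\le1+2v/(e^{\epsilon/2}-1)$. Fix $v$ and any $\epsilon>0$. For every nonnegative gain, one $\epsilon$-private mechanism attains a fraction $1-O(\delta)$ of the optimum on all $\delta$-smooth priors as $\delta\to0$. The implied constant does not depend on the gain or on the number of records.

## 5 The binary gain and tight-constraints mechanisms

In this section we adopt exactly the model of [1]: mechanisms are oblivious, the gain is binary, and users remap optimally.

### 5.1 Utility outside the regular region

A *tight-constraints mechanism* at level $\epsilon$ is a mechanism with outputs in $\mathcal R$ such that $x_{ik}=e^{-\epsilon d(i,k)}x_{kk}$ for all $i,k$. It is $\epsilon$-private, and it is optimal for the $\epsilon$-regular priors, which are the priors that are nonnegative combinations of the vectors $e^{-\epsilon d(k,\cdot)}$ [1, Proposition 7 and Theorem 3].

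By Theorem 1, the $\delta$-smooth priors can always be served at the price $2\delta$. A tight-constraints mechanism halves this price, and does so for all $\delta$ at once.

**Theorem 3 (smooth priors).** *Let $X$ be a tight-constraints mechanism at level $\epsilon$, and let $0\le\delta\le\epsilon$. For the binary gain and every $\delta$-smooth prior $\pi$,*

$$\mathrm{OPT}_{\epsilon-\delta}(\pi)\le G(X,\pi)\le\mathrm{OPT}_\epsilon(\pi).$$

*Proof.* The second inequality holds because $X$ is $\epsilon$-private. For the first, let $M$ be $(\epsilon-\delta)$-private with outputs in $\mathcal R$. Each vector $(\pi_im_{ik})_i$ is $\epsilon$-smooth, so

$$\sum_ke^{-\epsilon d(i,k)}\pi_km_{kk}\le\sum_k\pi_im_{ik}=\pi_i .$$

Multiply by $x_{ii}$ and sum over $i$. Since $\sum_ie^{-\epsilon d(i,k)}x_{ii}=\sum_ix_{ki}=1$, we get $\sum_k\pi_km_{kk}\le\sum_i\pi_ix_{ii}$. □

### 5.2 Sharp thresholds

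The converse in Theorem 1 uses a specially chosen gain, forbids remaps and demands exact optimality. One might hope for a lower price without these restrictions, and for counting queries the price indeed vanishes [3]. We now show that, in the worst case over queries, lifting all three restrictions gains nothing.

**Theorem 4 (thresholds).** *Consider the binary gain, and fix $\epsilon,\delta,\kappa>0$ and $\epsilon'\ge0$.*

*(a) If $\epsilon'<\epsilon+2\delta$, there is a query for which every oblivious $\epsilon'$-private mechanism $X$ has $\mathcal U(X,\pi)\le\kappa\,\mathrm{OPT}_\epsilon(\pi)$ for some $\delta$-smooth prior $\pi$.*

*(b) If $\epsilon'<\epsilon+\delta$, the query can be chosen to have a tight-constraints mechanism at every level.*

Theorems 1 and 3 show that the bounds on $\epsilon'$ in (a) and (b), respectively, cannot be raised. The case $\epsilon'=\epsilon$ of (b) shows that smoothness cannot replace regularity in the optimality theorem of [1], however small $\delta$ is.

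The hard priors have peaks on a randomly placed code. A mechanism that knows the code can concentrate on it (Lemma 2), while one that does not know it learns almost nothing about which codeword is present (Lemma 3). Below, $|y-k|$ is the Hamming distance and $\oplus$ is bitwise addition.

**Lemma 2.** *Let $I\subseteq\mathcal R$ be nonempty, with $\sum_{k\in I}e^{-\epsilon d(i,k)}\le A$ for all $i$. Some $\epsilon$-private mechanism $M$ has $m_{kk}\ge1/(2A)$ for all $k\in I$.*

**Lemma 3.** *Fix integers $q,s\ge1$ and a real $\epsilon'\ge0$. The following holds for all large enough $b$. Let $I\subseteq\{0,1\}^{qb}$ have $s$ points. Let $X$ be a stochastic matrix with rows indexed by $\{0,1\}^{qb}$, such that $x_{yo}\le e^{\epsilon'}x_{y'o}$ whenever $|y-y'|\le b$. Then, for a uniformly random $z$,*

$$\mathbf E_z\sum_o\max_{k\in I\oplus z}x_{ko}\le3e^{\epsilon'}.$$

*Proof of Theorem 4.* Both $\mathcal U$ and $\mathrm{OPT}_\epsilon$ are homogeneous in the prior, so we may use unnormalised priors $h$.

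Let $L\ge2$ be a large integer and $s=\lceil e^{\epsilon L}\rceil\le 2e^{\epsilon L}$. Put $q=2^L$ in part (a) and $q=2L$ in part (b). Let $b\ge s$ be a power of two that is large enough for Lemma 3, and let $n=qb$. Take $s$ rows of a Hadamard matrix of order $b$, write them in bits, and repeat each $q$ times. This gives a set $I\subseteq\{0,1\}^n$ with all mutual Hamming distances equal to $n/2$. The same is true of each translate $I_z=I\oplus z$.

*Part (a).* The nodes are the pairs $(y,t)$ with $y\in\{0,1\}^n$ and $0\le t\le L$. Vertical edges join $(y,t)$ to $(y,t+1)$. Horizontal edges join $(y,t)$ to $(y',t)$ when $0<|y-y'|\le2^tb$. This is a truncated combinatorial horoball, in the sense of Groves and Manning [16].

Given a node $(y,t)$ and $k\in I_z$, let $\tau$ be the least integer $\tau\ge t$ with $|y-k|\le2^\tau b$. Then $\tau\le L$. We claim that

$$d\big((y,t),(k,\tau)\big)\le\tau-t+1,\qquad d\big((y,t),(k,0)\big)\ge2\tau-t-1.\tag{3}$$

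For the first bound, move vertically to $(y,\tau)$ and take at most one horizontal edge. For the second, consider a path whose largest layer is $t^*$. It has at least $2t^*-t$ vertical edges, which suffices if $t^*\ge\tau$. Otherwise let $j=\tau-t^*\ge1$. Then $\tau>t$, so $|y-k|>2^{\tau-1}b$. The path therefore has at least $2^{j-1}+1\ge2j-1$ horizontal edges, and (3) follows.

Let $h^z_i=e^{-\delta d(i,\,I_z\times\{0\})}$. This vector is $\delta$-smooth and equals $1$ on $I_z\times\{0\}$.

We first bound the optimum from below. For a node $(y,t)$, all but at most one $k\in I_z$ have $|y-k|\ge n/4$. For these $\tau\ge L-2$, so by (3) the distance to $(k,0)$ is at least $\tau-1\ge L-3$. Lemma 2 applies with $A=1+2e^{3\epsilon}$, and gives

$$\mathrm{OPT}_\epsilon(h^z)\ge e^{\epsilon L}/(2A)\qquad\text{for every }z.\tag{4}$$

Now let $X$ be $\epsilon'$-private, and put $\lambda=\max(0,\epsilon'-2\delta)<\epsilon$. For $i=(y,t)$, let $(k,0)$ be a nearest point of $I_z\times\{0\}$. By (3), and since $2\tau-t\ge2(\tau-t)$,

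$$h^z_i\,x_{io}\le e^{-\delta(2\tau-t-1)}e^{\epsilon'(\tau-t+1)}x_{(k,\tau)o}\le e^{\epsilon'+\delta}e^{\lambda L}x_{(k,\tau)o}.$$

Consequently

$$\mathcal U(X,h^z)\le e^{\epsilon'+\delta}e^{\lambda L}\sum_{\tau=0}^L\sum_o\max_{k\in I_z}x_{(k,\tau)o}.$$

Lemma 3 applies to each layer. Hence some $z$ has $\mathcal U(X,h^z)\le3e^{2\epsilon'+\delta}(L+1)e^{\lambda L}$. Dividing by (4) gives a ratio of $O(Le^{(\lambda-\epsilon)L})$, uniformly in $X$. This is below $\kappa$ for large $L$.

*Part (b).* The nodes are the points of $\{0,1\}^n$, and $y\sim y'$ when $0<|y-y'|\le b$. Thus $d(y,k)=\lceil|y-k|/b\rceil$. For every $\beta$ the rows of $(e^{-\beta d(y,k)})$ have equal sums, so normalising them gives a tight-constraints mechanism.

Let $h^z_y=e^{-\delta\min(L,\,d(y,I_z))}$, which is $\delta$-smooth. Viewed as $\pm1$ vectors, the points of $I_z$ are orthogonal, so $\sum_{k\in I_z}\langle y,k\rangle^2\le n^2$. If $d(y,k)\le L-1$, then $\langle y,k\rangle\ge2b=n/L$. This can therefore happen for at most $L^2$ points $k$. Lemma 2 applies with $A=L^2+2$, and (4) holds with this $A$.

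Let $X$ be $\epsilon'$-private, let $\bar x_o$ be the mean of its column $o$, and put $\lambda=\max(0,\epsilon'-\delta)<\epsilon$. There are two cases.

- If $d(y,I_z)\le L$, comparison with a nearest codeword gives $h^z_yx_{yo}\le e^{\lambda L}\max_{k\in I_z}x_{ko}$.
- Otherwise $h^z_y=e^{-\delta L}$. At least half of the nodes are within distance $L$ of $y$, so $x_{yo}\le2e^{\epsilon'L}\bar x_o$. Thus $h^z_yx_{yo}\le2e^{\lambda L}\bar x_o$.

Since $\sum_o\bar x_o=1$, Lemma 3 gives a $z$ with $\mathcal U(X,h^z)\le(3e^{\epsilon'}+2)e^{\lambda L}$. The ratio to the optimum is $O(L^2e^{(\lambda-\epsilon)L})$, which again tends to zero. □

## 6 Case-study: independent records

We now take $\mathcal R=V^u$, the set of databases of $u$ records with values in a finite set $V$, where $|V|\ge2$. Mechanisms need not be oblivious, and the query is absorbed into the gain function. For $\mu>0$, let $\mathcal P_\mu$ consist of the priors under which the records are i.i.d. and each value has probability at least $\mu$, together with all mixtures of such priors.

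The diameter of this region does not shrink as $u$ grows, and two of its priors may be almost mutually singular. Nevertheless, the region is close to a small ball. The centre of the ball is the prior that chooses a histogram uniformly, and then a database with that histogram uniformly. The outcome is a private counterpart of Robbins' compound decision principle [17].

**Theorem 5 (unknown data distribution).** *Let $0<\eta<1$ and $\ell=\ln\frac2{\mu^2\eta}$, and suppose that $u\mu\ge12\ell$. For every $\epsilon\ge0$ and every gain function with values in $[0,1]$, some mechanism with privacy level*

$$\epsilon+14\sqrt{\ell/(u\mu)}$$

*serves $\mathcal P_\mu$ at level $\epsilon$ within $\eta$.*

Call a gain function *anonymous* if it depends on the database only through its histogram. This covers all gains based on sums, medians, histograms or bundles of counts. For such gains the extra budget can be removed.

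**Corollary 2 (asymptotic optimality).** *Fix $\epsilon,\mu>0$. For every anonymous gain function with values in $[0,1]$, some $\epsilon$-private mechanism serves $\mathcal P_\mu$ at level $\epsilon$ within $O(\sqrt{\ln u/u})$ as $u\to\infty$. The implied constant depends only on $\epsilon$ and $\mu$.*

For answers taken at face value, the next result shows that the order $1/\sqrt u$ in Theorem 5 is optimal at every fixed $\epsilon>0$, once $\eta$ is small enough. It also shows that anonymity cannot be dropped from Corollary 2.

**Proposition 2.** *Let $V=\{0,1\}$ and $\epsilon>0$. There is a $c>0$ such that, for all large $u$, some gain function with values in $[0,1]$ has the following property: no $(\epsilon+c/\sqrt u)$-private mechanism serves $\mathcal P_{1/4}$ at level $\epsilon$ within $c$.*

## 7 Conclusion and future work

The approach of [1] was to recover optimality by restricting the priors. We have shown that it extends to every finite query and gain function once an extra privacy budget is allowed. The diameter of the region always suffices, and it is the exact price for the worst gain function when answers are taken at face value. For smooth priors and the binary gain, remapping does not lower the worst-case price, while the existence of a tight-constraints mechanism halves it. These results complement the optimality theorem of [1], which needs no extra budget on the regular priors.

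Three questions remain. For users who remap, we have determined the worst case over queries, but not the price of each individual query. We do not know whether Proposition 2 holds for such users. Finally, the linear program of Proposition 1 has polynomial size in the graph, which may itself be exponentially large in $u$. It would be useful to identify the gain functions for which the mechanism can be sampled efficiently.

## Appendix

## A Proofs

**Proof of Proposition 1:**

Let $\mathcal K$ be the cone of nonnegative matrices $Y$, indexed by $\mathcal R\times\mathcal W$, whose columns are $(\epsilon+\delta)$-smooth and whose vector $h(Y)$ of row sums is $\delta$-smooth. For an $(\epsilon+2\delta)$-private $X$ put

$$\Lambda(X,Y)=\sum_{i,w}\sigma_i\big(h_i(Y)\,x_{iw}-y_{iw}\big)g(i,w).$$

This is affine in $X$ and linear in $Y$. For a nonzero $Y\in\mathcal K$, the matrix $x_{iw}=y_{iw}/h_i(Y)$ is $(\epsilon+2\delta)$-private and has $\Lambda(X,Y)=0$. We apply the minimax theorem, with $Y$ ranging over the matrices of $\mathcal K$ whose entries sum to $1$. It gives an $X$ such that

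$$\Lambda(X,Y)\ge0\qquad\text{for all }Y\in\mathcal K.\tag{5}$$

Any such $X$ serves the ball. Indeed, if $\pi\in\mathcal B(\sigma,\delta)$ and $M$ is $\epsilon$-private, then $y_{iw}=\pi_im_{iw}/\sigma_i$ defines a matrix in $\mathcal K$, and $\Lambda(X,Y)=G(X,\pi)-G(M,\pi)$.

The cone $\mathcal K$ is defined by $O(|E||\mathcal W|)$ inequalities of the form $a_r(Y)\ge0$, with $a_r$ linear. By Farkas' lemma, (5) holds iff $\Lambda(X,\cdot)=\sum_r\lambda_ra_r$ for some $\lambda_r\ge0$. This condition is linear in $(X,\lambda)$. Together with the constraints on $X$, it is the required program. □

**Proof of Theorem 2:**

Since $0\le g\le1$, moving a prior by $\eta$ in total variation changes each $G(X,\cdot)$, and hence $\mathrm{OPT}_\epsilon$, by at most $\eta$. Part (a) follows by applying Theorem 1 to the ball.

For (b) we may assume that $\eta'<1$. Choose $\gamma>0$ with $2\eta+5\gamma\le\eta'$. Take finitely many full-support priors $\pi^\theta$, for $\theta\in\Theta$, such that each is within $\gamma$ of a member of $\mathcal P$, and each member of $\mathcal P$ is within $\gamma$ of one of them. The hypothesis holds for these priors with error $\eta_1=\eta+2\gamma<\frac12$.

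For a distribution $\nu$ on $\Theta$, let $H^\nu=\sum_\theta\nu_\theta\pi^\theta$. Let $C_\theta$ be the set of those $\nu$ for which $\pi^\theta$ is within $2\eta_1$ of $\mathcal B(H^\nu,\delta)$. This ball consists of the normalised products of $H^\nu$ with the members of a fixed compact set, namely the $\delta$-smooth priors. Hence $C_\theta$ is closed.

We claim that every $\nu$ lies in $C_\theta$ for some $\theta$ with $\nu_\theta>0$. Use $\Theta$ as the set of guesses. Always guessing $\theta$ is $0$-private, so $\mathrm{OPT}_0(\pi^\theta)\ge\sum_i\pi_i^\theta g(i,\theta)$. Averaging the hypothesis over $\nu$, for every $g$ there is a $\delta$-private $S$ with

$$\sum_{i,\theta}\big(\nu_\theta\pi^\theta_i-H^\nu_is_{i\theta}\big)g(i,\theta)\le\eta_1 .$$

By the minimax theorem, one $S$ satisfies this for all $g$ with values in $[0,1]$. Thus the two joint distributions are within total variation distance $\eta_1$:

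$$\sum_{i,\theta}\big|\nu_\theta\pi^\theta_i-H^\nu_is_{i\theta}\big|\le2\eta_1 .$$

So for some $\theta$ with $\nu_\theta>0$, the vector $(H^\nu_is_{i\theta}/\nu_\theta)_i$ is within $2\eta_1<1$ of $\pi^\theta$ in the $\ell_1$ norm. This vector is nonzero, and normalising it moves it by at most a further $2\eta_1$. The normalised vector belongs to $\mathcal B(H^\nu,\delta)$ and is within total variation distance $2\eta_1$ of $\pi^\theta$. This proves the claim.

The Knaster–Kuratowski–Mazurkiewicz lemma [18] states that closed sets indexed by the vertices of a simplex have a common point, provided that each face is covered by the sets of its own vertices. The claim is this covering condition. For a common point $\nu$, every prior of $\mathcal P$ is within $2\eta_1+\gamma\le\eta'$ of $\mathcal B(H^\nu,\delta)$. □

**Proof of Lemma 1:**

Let $f_{iw}=\max_jx_{jw}e^{-\epsilon d(i,j)}$ and $Z_i=\sum_wf_{iw}$. The columns of $F=(f_{iw})$ are $\epsilon$-smooth, and $F\ge X$, so $Z_i\ge1$.

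Put $t=\Delta/(\epsilon+\Delta-\beta)$, so that $\epsilon=(1-t)(\epsilon+\Delta)+t\beta$. Since $x_{jw}e^{-(\epsilon+\Delta)d(i,j)}\le x_{iw}$, we have

$$f_{iw}\le x_{iw}^{1-t}\Big(\sum_jx_{jw}e^{-\beta d(i,j)}\Big)^t .$$

Summing over $w$ and using Hölder's inequality gives $Z_i\le N_\beta^t=B$.

The vector $1-cZ$ is nonnegative because $cB\le1$. It is $\epsilon$-smooth because $c(e^\epsilon Z_j-Z_i)\le c(e^\epsilon B-1)=e^\epsilon-1$. Adding it to any one column of $cF$ gives $X'$. □

**Proof of Lemma 2:**

Give the output $k\in I$ probability $e^{-\epsilon d(i,k)}/(2A)$ in row $i$. The row sums $F_i$ form an $\epsilon$-smooth vector bounded by $\frac12$. By (1), we may add $1-F$ to any one column. □

**Proof of Lemma 3:**

Fix a column $f$ of $X$, with mean $\bar f$. By Markov's inequality, the set $S=\{y:f_y\le2\bar f\}$ contains at least half of the cube. Let $D$ be the Hamming distance from a uniform point to $S$.

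The bounded differences inequality [19] bounds the probability that $D$ deviates from its mean by at least $t$, in a given direction, by $e^{-2t^2/(qb)}$. Applied to the lower tail, it gives $\frac12\le e^{-2(\mathbf ED)^2/(qb)}$. So $\mathbf ED\le b/2$ for large $b$. Applied to the upper tail, it then gives $P(D>b)\le e^{-b/(2q)}$.

Points with $D\le b$ have $f_y\le2e^{\epsilon'}\bar f$, and all points have $f_y\le e^{q\epsilon'}\bar f$. Each point of $I\oplus z$ is uniformly distributed, so

$$\mathbf E_z\max_{k\in I\oplus z}f_k\le\big(2e^{\epsilon'}+s\,e^{-b/(2q)}e^{q\epsilon'}\big)\bar f\le3e^{\epsilon'}\bar f$$

for $b$ large in terms of $q$, $s$ and $\epsilon'$. The means of the columns sum to $1$, which completes the proof. □

**Proof of Theorem 5:**

We may assume that $\mathcal P_\mu$ is nonempty, so that $2\le|V|\le1/\mu$ and $\ell>2$. Put $\gamma=\sqrt{12\ell/(u\mu)}\le1$ and $\tau=e^{-\ell}/2=\mu^2\eta/4$.

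*Smoothing a Poisson law.* Let $P(n)=e^{-\lambda}\lambda^n/n!$, where $\lambda\ge u\mu$. Then $\lambda\ge\gamma\lambda\ge\gamma^2\lambda\ge12\ell>24$. Let $n_\pm=\lfloor\lambda e^{\pm\gamma}\rfloor$. Define $\tilde P$ on the nonnegative integers to equal $P$ on $[n_-,n_+]$, and to decay by a factor $e^{-\gamma}$ per step outside this interval.

Since $P(n+1)/P(n)=\lambda/(n+1)$, consecutive values of $\tilde P$ differ by a factor of at most $e^\gamma$, and $\tilde P\ge P$. Also $\max\tilde P=\max P$.

Stirling's bound gives, for $n\ge1$,

$$P(n)\le(6n)^{-1/2}e^{-\lambda\varphi(n/\lambda)},\qquad\varphi(x)=x\ln x-x+1\ge0 .$$

At the mode $\lfloor\lambda\rfloor\ge\lambda/2$, this yields $\max\tilde P\le(3u\mu)^{-1/2}$.

The function $\varphi$ is convex with minimum at $1$, and $\varphi''\ge\frac23$ on $(0,\frac32]$. Hence $\varphi(x)\ge\gamma^2/12$ whenever $|x-1|\ge\gamma/2$. We have $n_+\ge\lambda(1+\gamma/2)$ and $\lambda/4\le n_-\le\lambda(1-\gamma/2)$, so $P(n_\pm)\le\lambda^{-1/2}e^{-\ell}$. Therefore

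$$\sum_n\big(\tilde P(n)-P(n)\big)\le\frac{P(n_-)+P(n_+)}{e^\gamma-1}\le\frac{2e^{-\ell}}{\gamma\sqrt\lambda}\le\tau .$$

*Smoothing the prior.* Let the records have law $p$, with all $p_a\ge\mu$. Let $P_a$ and $\tilde P_a$ correspond to $\lambda=up_a$. On the histograms $(n_a)_{a\in V}$ with total $u$, put

$$Q=\prod_aP_a(n_a),\qquad\tilde Q=\prod_a\tilde P_a(n_a),$$

and let $Z$ and $\tilde Z$ be their total masses. Then $Q/Z$ is the law of the histogram, and $Z=e^{-u}u^u/u!\ge1/(e\sqrt u)$. Moreover

$$0\le\tilde Q-Q\le\sum_a(\tilde P_a-P_a)(n_a)\prod_{a'\ne a}\tilde P_{a'}(n_{a'}).$$

In each term, bound one factor with $a'\ne a$ by its maximum. Then sum freely over the other counts, which determine $n_{a'}$. Since $|V|\tau\le\mu\eta/4\le\frac18$, we get

$$\frac{\tilde Z-Z}{Z}\le\frac{e\sqrt u\,|V|\,\tau\,(1+\tau)^{|V|}}{\sqrt{3u\mu}}\le\frac{e^{9/8}}{4\sqrt3}\sqrt\mu\,\eta\le\frac\eta2 .$$

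As $\tilde Q\ge Q$, the total variation distance between $\tilde Q/\tilde Z$ and $Q/Z$ is at most $(\tilde Z-Z)/\tilde Z\le\eta/2$.

Let $\tilde\pi$ draw a histogram from $\tilde Q/\tilde Z$, and then a uniform database with that histogram. It is within $\eta/2$ of the i.i.d. prior. Let $\sigma$ be defined in the same way from the uniform law on histograms. Then $\tilde\pi/\sigma$ is proportional to $\tilde Q$. Changing a record changes two counts by one, so $\tilde\pi\in\mathcal B(\sigma,2\gamma)$.

Theorem 2(a) now gives an $(\epsilon+4\gamma)$-private mechanism that serves the i.i.d. priors within $\eta$, and $4\sqrt{12}<14$. It also serves their mixtures, because $G$ is linear in the prior and $\mathrm{OPT}_\epsilon$ is convex. □

**Proof of Corollary 2:**

Apply Theorem 5 with $\eta=u^{-1/2}$. The extra budget is $\Delta=O(\sqrt{\ln u/u})$. Average the mechanism over all permutations of the records. This preserves its privacy. It also preserves its expected gain, since the priors and $g$ are invariant under permutations.

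The result is an $(\epsilon+\Delta)$-private mechanism on the graph of histograms. In that graph the distance is half the $\ell_1$ distance, so

$$N_{\epsilon/2}\le\Big(\sum_{j\in\mathbb Z}e^{-\epsilon|j|/4}\Big)^{|V|}\le\coth(\epsilon/8)^{1/\mu}.$$

Lemma 1 with $\beta=\epsilon/2$ gives an $\epsilon$-private mechanism, with a further loss of at most $1-c=O(\Delta)$. □

**Proof of Proposition 2:**

Implied constants in this proof may depend on $\epsilon$. Write $|v|$ for the number of ones in $v$. Put $\xi(v)=(|v|-u/2)/\sqrt u$, $r=\lfloor\sqrt u\rfloor$ and $\epsilon'=\epsilon+c_0/\sqrt u$, where $c_0\in(0,1]$ is chosen below.

The priors $\pi^\pm\propto e^{\pm\xi}$ belong to $\mathcal P_{1/4}$. They have the same normalising constant, which is $\Theta(2^u)$. Let $H$ be their average. The guesses are the points $y\in\{0,1\}^u$ and a symbol $\bot$. Let $M$ keep each bit independently with probability $\alpha=e^\epsilon/(1+e^\epsilon)$, and flip it otherwise. This mechanism is $\epsilon$-private.

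Let $C(y,j,j')$ be the set of databases with $j$ ones in the positions where $y$ is $1$, and $j'$ ones in the other positions. Call $(y,j,j')$ *central* if

$$\big||y|-u/2\big|\le r,\qquad\big|j-\alpha|y|\big|\le r,\qquad\big|j'-(1-\alpha)(u-|y|)\big|\le r .$$

With $\omega=2^{-u}/u$, there are $\Theta(1/\omega)$ central triples. For each of them, let $C=C(y,j,j')$ and $C'=C(y,j+3r,j')$. For a fixed $y$, all these sets are pairwise disjoint. Both $\xi(v)$ and $m_{vy}$ are constant on each of them. Denote the values of the latter by $m_C$ and $m_{C'}=e^{3r\epsilon}m_C$. Define

$$g(v,y)=\frac{\omega}{H(C')\,m_{C'}}\ \text{ on }C',\qquad g(v,y)=-\frac{\omega\,e^{3r\epsilon'}}{H(C)\,m_{C'}}\ \text{ on }C,$$

and let $g$ be zero in all other cases.

We check that $g$ is bounded. On these sets $|\xi|\le6$, so $H_v=\Theta(2^{-u})$. Each of $|C|m_C$ and $|C'|m_{C'}$ is a product of two binomial probabilities, taken within $O(\sqrt u)$ of their means. By the de Moivre–Laplace theorem, each product is $\Theta(1/u)$. Hence $H(C)m_C$ and $H(C')m_{C'}$ are $\Theta(\omega)$. Since $e^{3r(\epsilon'-\epsilon)}\le e^3$, we get $|g|=O(1)$.

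A uniform point of $C$ becomes a uniform point of $C'$ when we flip $3r$ randomly chosen zeros in positions where $y$ is $1$. So if $X$ is $\epsilon'$-private, the mean of $x_{vy}$ on $C'$ is at most $e^{3r\epsilon'}$ times its mean on $C$. It follows that $G(X,H)\le0$.

On the other hand, let $\psi=\pi^+/H=2/(1+e^{-2\xi})$. Then

$$G(M,\pi^+)=\omega\sum_{\text{central triples}}\big(\psi(C')-e^{3r(\epsilon'-\epsilon)}\psi(C)\big).$$

On $C$ we have $|\xi|\le3$, and on $C'$ the value of $\xi$ is larger by at least $1$. So $\psi(C')-\psi(C)\ge c_1$ for an absolute constant $c_1>0$. Choose $c_0$ with $2(e^{3c_0}-1)\le c_1/2$. Each term of the sum is then at least $c_1/2$, and $\mathrm{OPT}_\epsilon(\pi^+)=\Omega(1)$.

Always reporting $\bot$ gives $\mathrm{OPT}_\epsilon(\pi^-)\ge0$. Since $G(X,\pi^+)+G(X,\pi^-)\le0$, the mechanism $X$ falls short by $\Omega(1)$ for one of the two priors. We conclude by rescaling $g$ affinely into $[0,1]$ and taking $c\le c_0$ small enough. □
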